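# The optimal residual in PAC-Bayesian regret bounds with Bregman and optimal transport penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian regret bounds usually measure complexity by the Kullback-Leibler divergence from a prior. Chee and Loustau proposed to use an entropic optimal transport cost instead, for arbitrary losses on a finite set of learners. Their bound has two remainders: one is linear in the horizon and the other is not estimated. We replace both by a single constant, reduce the second-order term, and determine the smallest constant that any forecaster can achieve in the resulting inequality. For every cost, prior and regularization level, an explicit convex program produces a forecaster whose residual is optimal up to an additive gap that does not depend on the cost, the prior or the number of learners. We identify the worst-case value of this gap. The lower bound holds for any penalty on any measurable space, and it characterizes the Bregman divergences that need no residual.

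**Keywords:** PAC-Bayesian theory; Optimal transport; Bregman divergence; Regret bounds; Minimax lower bounds; Poisson rounding

## 1. Introduction

### 1.1. PAC-Bayesian theory

PAC-Bayesian theory [1, 2] compares a randomized predictor with every distribution $\rho\in\mathcal P(\mathcal G)$ over a set of learners $\mathcal G$. Each $\rho$ is charged its Kullback-Leibler divergence $\mathcal K(\rho,\pi)$ from a prior $\pi$. Audibert [3] showed that such bounds hold for arbitrary losses $\ell_t=\ell(\cdot,z_t)$ once a quadratic term is added to the loss of the comparator.

Chee and Loustau [4] extended this approach to Bregman divergences and to the entropic transport cost

$$\mathcal W_\alpha(\rho,\pi)=\min_{\Lambda}\big\{\mathbb E_{(g,g')\sim\Lambda}C(g,g')+\alpha\,\mathcal K(\Lambda,\rho\otimes\pi)\big\},\tag{1}$$

where $\Lambda$ ranges over the couplings of $\rho$ and $\pi$. The cost $C$ need not be related to the loss, and may for instance measure energy consumption. For finite $\mathcal G$, [4, Theorem 2.4] states that the draws $\hat g_t$ of a proximal scheme satisfy

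$$\sum_{t=1}^T\mathbb E\,\ell_t(\hat g_t)\le\min_\rho\Big\{\mathbb E_{g\sim\rho}\sum_{t=1}^T\Big(\ell_t(g)+\frac{\lambda}{2\alpha}\mathbb E\big(\ell_t(g)-\ell_t(\hat g_t)\big)^2\Big)+\frac{\mathcal W_\alpha(\rho,\pi)}{\lambda}\Big\}+T\alpha\log A(\pi)+\Delta_{T,\lambda}.\tag{2}$$

Here $A(\pi)=\sum_g\mathbb E_{g'\sim\pi}e^{-C(g,g')/\alpha}$, which exceeds $1$ whenever $C$ vanishes on the diagonal and $|\mathcal G|\ge2$. The term $\Delta_{T,\lambda}$ is a sum over the $T$ rounds of differences of divergences, and no bound on it is given. So (2) does not by itself yield sublinear regret.

Other alternatives to the Kullback-Leibler divergence have been studied. Regret bounds with $f$-divergences appear in [5, 6]. Transport penalties appear in [7, 8, 9], and for general costs in the recent work of Beck, Ochs and Fadili [10]. These transport bounds tie the loss or the generalization gap to the cost through a Lipschitz-type condition, which (2) does not assume.

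As for optimality, Vovk [11] proves that the constants of the aggregating algorithm cannot be improved. Mhammedi and Williamson [12] show that Shannon entropy is the best regularizer for its generalized versions. Foster, Rakhlin and Sridharan [13] give general conditions for a comparator-dependent bound to be achievable, and Balsubramani [14] analyses a game whose comparators form a Kullback-Leibler ball. To our knowledge, the size of the remainder that (2) requires has not been determined.

### 1.2. Main contributions

At round $t$ the forecaster chooses $\hat\rho_t\in\mathcal P(\mathcal G)$ as a function of $\ell_1,\dots,\ell_{t-1}$. Then a bounded measurable loss $\ell_t$ is revealed. The sequence of losses is deterministic, and no common bound on them is assumed unless stated. Forecasters that use their own past draws, as in [4], are covered by taking $\hat\rho_t$ to be the unconditional law of $\hat g_t$. Put

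$$r_t(g)=\mathbb E_{\hat\rho_t}\ell_t-\ell_t(g),\qquad\sigma_t^2=\mathbb E_{\hat\rho_t}r_t^2 .$$

We study inequalities of the form

$$\sum_{t=1}^T\mathbb E_{\hat\rho_t}\ell_t\le\inf_{\rho}\Big\{\mathbb E_{g\sim\rho}\sum_{t=1}^T\big(\ell_t(g)+a\,r_t(g)^2+b\,\sigma_t^2\big)+\mathrm{pen}(\rho)\Big\}+\Delta .\tag{3}$$

Since $\mathbb E(\ell_t(g)-\ell_t(\hat g_t))^2=r_t(g)^2+\sigma_t^2$, inequality (2) corresponds to $a=b=\lambda/(2\alpha)$. Our results are as follows.

- **A residual free of the horizon.** With $\mathrm{pen}=\mathcal W_\alpha(\cdot,\pi)/\lambda$, inequality (3) holds with the smaller coefficients $a=\lambda/(6\alpha)$, $b=\lambda/(3\alpha)$ and with $\Delta=\alpha R/\lambda$. Here $R\le\log A(\pi)$ is the value of a convex program. It can stay bounded while $\log A(\pi)$ is of order $\log|\mathcal G|$.
- **Optimality on every instance.** Whatever $C$ and $\pi$, no forecaster achieves $\Delta<\alpha(R-2)/\lambda$ at all horizons. Theorem 2.4 gives the exact optimum, allows any learning rate, and includes unregularized transport ($\alpha=0$).
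- **Arbitrary penalties.** For $b=2a$, Theorem 2.2 determines the optimal $\Delta$ for any penalty on any measurable space. For $a=b$, its upper and lower bounds match after multiplying penalty and residual by a factor of at most $9/8$. For bounded losses this factor tends to $1$ as $a\to0$.

All the upper bounds come from Algorithm 1, and the work lies in choosing its prior.

> **Algorithm 1. General algorithm**
>
> **init.** A prior $\mu$, a rate $\zeta>0$ and a coefficient $a\ge0$. Set $\hat\rho_1=\mu$.
>
> **repeat** Draw $\hat g_t\sim\hat\rho_t$, observe $\ell_t$, and set
> $$\hat\rho_{t+1}(dg)\propto\exp\big(-\zeta\,[\ell_t(g)+a\,r_t(g)^2]\big)\,\hat\rho_t(dg).$$

Several ingredients are known. Algorithm 1 is the second-order exponential weighting of [15, 16], and we analyse it with the scalar inequalities of Delyon [17] and of Bercu and Touati [18]. Lemma 2.1 is the redundancy-capacity theorem [19, 20] with a cost added. Our rounding argument is inspired by the Poisson functional representation of Li and El Gamal [21]. At $\alpha=0$ it is closely related to the constant-gap theorems for channel simulation [22, 23] and to the one-nat theorem for minimum entropy set cover [24]. The new parts are the converse to (3) and the convex program, with its sharp analysis for all $\alpha\ge0$.

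## 2. PAC-Bayesian inequalities

We first treat a general penalty, which settles the Bregman case. We then turn to transport costs and to some explicit regret bounds. The proofs are in Section 3.

### 2.1. Bregman divergences and general penalties

Let $\mathcal G$ be a measurable space, and let $D:\mathcal P(\mathcal G)\to\mathbb R\cup\{+\infty\}$ be any function that is not identically infinite. Define

$$S(\mu)=\sup_{\rho:\,D(\rho)<\infty}\{\mathcal K(\rho,\mu)-D(\rho)\},\qquad\mathrm{Cap}(D)=\inf_{\mu\in\mathcal P(\mathcal G)}S(\mu).\tag{4}$$

**Lemma 2.1.** *If $\mathrm{Cap}(D)<\infty$, the infimum in (4) is attained. For every real $v<\mathrm{Cap}(D)$ there are $\rho^1,\dots,\rho^m$ and a mixture $\bar\rho=\sum_i\theta_i\rho^i$ with positive weights such that*

$$\mathcal K(\rho^i,\bar\rho)-D(\rho^i)\ge v\quad\text{for every } i.$$

*If $\mathcal G$ is finite, one can take $m\le|\mathcal G|$.*

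**Theorem 2.2.** *Let $\eta>0$.*

*(i) Let $a=\eta/6$ and $b=\eta/3$. Algorithm 1 with prior $\mu$ and rate $\eta$ satisfies (3) with $\mathrm{pen}=D/\eta$ and $\Delta=S(\mu)/\eta$, for all $T$ and all losses.*

*(ii) Let $a=b=\eta/4$. Suppose that $\sup\ell_t-\inf\ell_t\le B$ for all $t$, where $B\in(0,\infty]$, and put $\omega=\min\{9/8,\,1+\eta B/4\}$. Algorithm 1 with prior $\mu$ and rate $\eta/\omega$ satisfies (3) with $\mathrm{pen}=\omega D/\eta$ and $\Delta=\omega S(\mu)/\eta$.*

*(iii) Let $a,b\ge0$ with $a+b=\eta/2$, and let $0<B<\infty$. Suppose that for each $T$ some forecaster, which may know $T$, satisfies (3) with $\mathrm{pen}=D/\eta$ and a constant $\Delta_T$ on all sequences of $[0,B]$-valued losses. Then*

$$\liminf_{T\to\infty}\Delta_T\ge\mathrm{Cap}(D)/\eta .$$

*If $2\le|\mathcal G|<\infty$, $L=\log|\mathcal G|$ and $0<\delta\le1/2$, then $\Delta_T\ge(\mathrm{Cap}(D)-4\delta)/\eta$ as soon as*

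$$T\ge T_0:=\max\Big\{\frac{63L^2}{(\delta\eta B)^2},\ \frac{343L^6}{\delta^8}\Big\}.$$

*In particular, for $(a,b)=(\eta/6,\eta/3)$, the smallest residual valid at all horizons is exactly $\mathrm{Cap}(D)/\eta$.*

**Remark 1.** Take $D=\eta\mathcal B_\Phi(\cdot,\pi)/\lambda$ for a Bregman divergence $\mathcal B_\Phi$. Since $D(\pi)=0$, we have $S(\mu)\ge\mathcal K(\pi,\mu)$, so $S(\mu)\le0$ forces $\mu=\pi$. Hence, for $(a,b)=(\eta/6,\eta/3)$, a bound without residual is achievable on all loss sequences if and only if

$$\mathcal B_\Phi(\rho,\pi)/\lambda\ge\mathcal K(\rho,\pi)/\eta\quad\text{for all }\rho.$$

For $a=b=\eta/4$ this condition is necessary, and it becomes sufficient when its right-hand side is multiplied by $\omega$. For quadratic corrections and unrestricted losses, it replaces Assumption $\mathbb A(\Pi,\delta_\lambda)$ in [4, Theorem 2.2], and $\mathcal G$ need not be finite.

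**Remark 2.** The theorem shows that every achievable bound (3) with $b=2a$ is implied by a Kullback-Leibler bound for a suitable prior. The lower bound is a worst case over losses. It does not exclude better results under convexity or Lipschitz assumptions.

### 2.2. Optimal transport

Let $\mathcal G$ be finite, $C:\mathcal G\times\mathcal G\to\mathbb R$ arbitrary, $\alpha\ge0$ and $\lambda,\eta>0$. Write $\mathcal H$ for the support of $\pi$, and set

$$c_g=\frac\eta\lambda C(g,\cdot),\qquad\beta=\frac{\eta\alpha}\lambda,\qquad p=1+\frac1\beta\in(1,\infty],\qquad D=\frac\eta\lambda\mathcal W_\alpha(\cdot,\pi).$$

Formula (4) is now hard to use directly, because it maximizes a difference of convex functions. We relax it. For $\nu\in\mathcal P(\mathcal H)$ let $\mathcal K_\infty(\nu,\pi)=\log\max_{\mathcal H}(\nu/\pi)$, and for $h\in\mathbb R^{\mathcal H}$ let

$$M(h)=\max_{\nu\in\mathcal P(\mathcal H)}\big\{-\mathbb E_\nu h-\beta\,\mathcal K(\nu,\pi)-\mathcal K_\infty(\nu,\pi)\big\}.\tag{5}$$

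The function $M$ is a maximum of affine functions, so

$$R=\min_{u\in\mathbb R^{\mathcal H}}\Big\{\mathbb E_\pi u+\log\sum_{g\in\mathcal G}e^{M(c_g+u)}\Big\}\tag{6}$$

is a convex program. Given a minimizer $u^\star$, define the prior $\mu^\star(g)\propto e^{M(c_g+u^\star)}$.

The quality of the relaxation is governed by a constant that depends on $\beta$ only. Let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process on $\mathbb R_+$, and set

$$\gamma(\beta)=-(1+\beta)\sup_q\ \mathbb E\log\big\|(q(\tau_k))_{k\ge1}\big\|_p,\tag{7}$$

where $q$ ranges over the probability densities on $\mathbb R_+$.

**Lemma 2.3.**

*(a) The minimum in (6) is attained, and $\mathcal K(\rho,\mu^\star)\le D(\rho)+R$ for all $\rho\in\mathcal P(\mathcal G)$.*

*(b) We have $R-\gamma(\beta)\le\mathrm{Cap}(D)\le R$. Moreover $\gamma(\beta)\le1+\beta$ and $\gamma(0)=1$.*

*(c) For every $\beta\ge0$, the supremum of $R-\mathrm{Cap}(D)$ over all finite sets, priors and costs equals $\gamma(\beta)$.*

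*(d) Let $M_w(h)=\max_{s\in\mathbb R}\{(1+\beta)\log\pi(h\le s)-s\}$. Then*

$$M_w(h)\le M(h)\le M_w(h)+1+(1+\beta)\log(1+\beta).$$

**Remark 3.** Since $\mathcal K_\infty\ge\mathcal K$, the Gibbs variational formula and Jensen's inequality give $M(h)\le(1+\beta)\log\mathbb E_\pi e^{-h/(1+\beta)}\le\log\mathbb E_\pi e^{-h}$. Choosing $u=0$ or $u=\log\sum_ge^{-c_g}$ in (6), we get

$$R\le\min\Big\{\log\sum_g\big(\mathbb E_\pi e^{-c_g/(1+\beta)}\big)^{1+\beta},\ \ \mathbb E_\pi\log\sum_ge^{-c_g}\Big\}\le\log\sum_g\mathbb E_\pi e^{-c_g}.\tag{8}$$

For $\eta=\lambda/\alpha$ we have $\beta=1$, and the last term is $\log A(\pi)$. The number $A(\pi)$ is a sum of $L^1(\pi)$ norms, while $e^{M_w(h)}$ is the weak-$L^{1/2}(\pi)$ quasi-norm of $e^{-h}$. Parts (b) and (d) say that, once $u$ is optimized, this much smaller quasi-norm is the right one.

**Remark 4.** For $\beta>0$, maximizing $-\mathbb E_\nu h-\beta\mathcal K(\nu,\pi)$ under a cap $\nu\le m\pi$ gives $\nu\propto\pi\min\{1,e^{(s-h)/\beta}\}$ for some $s$, by the KKT conditions. So (5) reduces to a search over one real parameter.

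By contrast, take $\beta=0$, uniform $\pi$ and $\mu$, and costs that are either zero or very large. Computing $S(\mu)$ is then the minimum entropy set cover problem, which is NP-hard to approximate within any additive constant below $1$ [24].

**Theorem 2.4.** *Let $\mathcal G$ be finite, and fix any prior $\pi$, any cost $C$, $\alpha\ge0$ and $\lambda,\eta>0$.*

*(i) For all $T$ and all real-valued losses, Algorithm 2 satisfies*

$$\sum_{t=1}^T\mathbb E_{\hat\rho_t}\ell_t\le\min_{\rho}\Big\{\mathbb E_{g\sim\rho}\sum_{t=1}^T\Big(\ell_t(g)+\frac\eta6\big(r_t(g)^2+2\sigma_t^2\big)\Big)+\frac{\mathcal W_\alpha(\rho,\pi)}\lambda\Big\}+\frac R\eta .\tag{9}$$

*(ii) The smallest constant that any forecaster can put in place of $R/\eta$, at all horizons, is $\Delta^\star=\mathrm{Cap}(D)/\eta$. It is unchanged if the losses are restricted to $[0,B]$ for some $B>0$. It satisfies*

$$0\le\frac R\eta-\Delta^\star\le\frac{\gamma(\beta)}\eta\le\frac1\eta+\frac\alpha\lambda ,$$

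*and $\gamma(\beta)$ cannot be replaced by a smaller constant for any $\beta$.*

*(iii) For the correction $a=b=\eta/4$, the residual $\Delta^\star$ is still necessary. With $\omega$ as in Theorem 2.2(ii), the prior $\mu^\star$ achieves the penalty $\omega\mathcal W_\alpha/\lambda$ and the residual $\omega R/\eta$.*

> **Algorithm 2. Optimal transport algorithm**
>
> **init.** Given $\pi,C,\alpha,\lambda,\eta$, solve (6) once and form $\mu^\star$.
>
> **run** Algorithm 1 with $\mu=\mu^\star$, $\zeta=\eta$ and $a=\eta/6$.

**Remark 5.** Take $\eta=\lambda/\alpha$. The second-order term in (9) is then at most two thirds of the one in (2). Thus Algorithm 2 satisfies (2) with $T\alpha\log A(\pi)+\Delta_{T,\lambda}$ replaced by

$$\frac\alpha\lambda R\le\frac\alpha\lambda\log A(\pi).$$

Each round takes $O(|\mathcal G|)$ operations and involves no transport problem.

In this parametrization $R$ and $\mu^\star$ do not depend on $\lambda$. For losses in $[0,1]$, the choice $\lambda=2\alpha/\sqrt T$ bounds the regret against every $\rho$ by $\frac{\sqrt T}2\big(1+\mathcal W_\alpha(\rho,\pi)/\alpha+R\big)$.

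**Remark 6.** The choice of prior matters. Take $\eta=\lambda/\alpha$ and $n$ clusters of $n$ learners each, with $\pi$ uniform on these $n^2$ learners. Let $C=0$ within a cluster and $C=2\alpha\log n$ across clusters. Add one learner $g_0$ with $C(g_0,\cdot)=0$.

For $g\ne g_0$ we have $\mathbb E_\pi e^{-c_g/2}\le2/n$, so (8) gives $R\le\log5$. On the other hand $A(\pi)\ge n+1$. The smoothed prior $\Pi(\pi)(g)\propto\mathbb E_\pi e^{-c_g}$ of [4] gives mass $1/A(\pi)$ to $g_0$, so $S(\Pi(\pi))\ge\log(n+1)$.

### 2.3. Generic regret bounds

On a homogeneous set, the optimal residual can be read from the growth of balls.

**Corollary 2.5.** *Suppose that $\pi$ is uniform and that a group of permutations preserving $C$ acts transitively on $\mathcal G$. Let $n(s)=|\{g':C(g,g')\le s\}|$. Then*

$$\eta\Delta^\star=\max_s\Big\{(1+\beta)\log n(s)-\frac{\eta s}\lambda\Big\}-\beta\log|\mathcal G|+\vartheta,$$

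*where $-(1+\beta)\le\vartheta\le1+(1+\beta)\log(1+\beta)$.*

For example, let $\alpha=0$ and $\mathcal G=\{0,1\}^d$. Let $c_g(g')=j\log2$, where $j$ is the last position at which $g$ and $g'$ differ, and $j=0$ if $g=g'$. The corollary gives $|\eta\Delta^\star|\le1$, whereas all the closed forms in (8) equal $\log(1+d/2)$. So (8) cannot replace (6) in Theorem 2.4(ii).

The next statement gives the optimal residual for the single-learner comparisons of [4, Corollaries 2.5 and 2.6].

**Corollary 2.6.** *Restrict the minimum in (9) to Dirac masses, for which $\mathcal W_\alpha(\delta_g,\pi)=\mathbb E_\pi C(g,\cdot)$. The smallest achievable residual is then exactly*

$$\frac1\eta\log\sum_{g\in\mathcal G}\exp\Big(-\frac\eta\lambda\,\mathbb E_\pi C(g,\cdot)\Big).$$

**Remark 7.** Some restriction on the size of $\mathcal G$ is unavoidable. Suppose that $\mathcal G$ is uncountable, that its points are measurable, and that $C$ is bounded. Every $\mu$ gives mass zero to some point, so $\mathrm{Cap}(D)=\infty$. By Theorem 2.2(iii), no residual independent of $T$ exists.

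## 3. Proofs

### 3.1. Proof of Lemma 2.1

Let $F=\{\rho^1,\dots,\rho^m\}$ be a finite subset of $\{D<\infty\}$. For probability weights $\theta$, put $\bar\rho_\theta=\sum_i\theta_i\rho^i$ and

$$J(\theta)=\sum_i\theta_i\big[\mathcal K(\rho^i,\bar\rho_\theta)-D(\rho^i)\big].$$

For every $\mu$ we have the standard identity

$$\sum_i\theta_i\big[\mathcal K(\rho^i,\mu)-D(\rho^i)\big]=J(\theta)+\mathcal K(\bar\rho_\theta,\mu).\tag{10}$$

The function $J$ is continuous, as one sees by taking densities with respect to $\sum_i\rho^i$ and using dominated convergence. Let $\theta$ be a maximizer, with value $J_F$ and mixture $\mu_F$. By (10), $J_F\le\mathrm{Cap}(D)$.

Move a fraction $s\in(0,1)$ of the weight to $\rho^i$, so that the mixture becomes $\mu_s=(1-s)\mu_F+s\rho^i$. Maximality and (10) give

$$J_F\ge(1-s)J_F+s\big[\mathcal K(\rho^i,\mu_s)-D(\rho^i)\big].$$

So the bracket is at most $J_F$. Letting $s\to0$ and using the lower semicontinuity of $\mathcal K$, we obtain

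$$\mathcal K(\rho^i,\mu_F)-D(\rho^i)\le J_F\quad\text{for all }i.\tag{11}$$

The $\theta$-average of the left-hand side is $J_F$, so equality holds whenever $\theta_i>0$.

For $F\subset F'$, (10) and (11) give $\mathcal K(\mu_F,\mu_{F'})\le J_{F'}-J_F$. Suppose that $J^*=\sup_FJ_F$ is finite. By Pinsker's inequality the net $(\mu_F)$ is Cauchy in total variation. By (11) and lower semicontinuity, its limit $\mu$ satisfies $S(\mu)\le J^*$. Hence $J^*=\mathrm{Cap}(D)$ in all cases, and the infimum in (4) is attained when it is finite.

Finally, choose $F$ with $J_F\ge v$ and keep the $\rho^i$ with $\theta_i>0$. If $\mathcal G$ is finite, Carathéodory's theorem writes $\mu_F$ as a mixture of at most $|\mathcal G|$ of them. ∎

### 3.2. Proof of Theorem 2.2

Put $x_t=r_t-ar_t^2-b\sigma_t^2$. Inequality (3) says that $\mathbb E_\rho\sum_tx_t\le\mathrm{pen}(\rho)+\Delta$ for all $\rho$.

**Upper bounds.** Let $\zeta$ be the rate, $a'=a/\zeta$ and $b'=b/\zeta$. In both cases $b'>1/4$, so $1+y+b'y^2>0$ for all $y$. The function $\psi(y)=\log(1+y+b'y^2)-y+a'y^2$ vanishes at $0$, and

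$$\psi'(y)=\frac{y\,P(y)}{1+y+b'y^2},\qquad P(y)=(2a'+2b'-1)+(2a'-b')y+2a'b'y^2 .$$

In case (i), $P(y)=y^2/9$. In case (ii), $P(y)=\omega-1+\omega y/4+\omega^2y^2/8$. This equals $(8+9y)^2/512$ if $\omega=9/8$, and it is nonnegative for $|y|\le\zeta B$ if $\omega=1+\eta B/4$.

In all cases, therefore, $\psi(\zeta r_t)\ge0$. Since $\mathbb E_{\hat\rho_t}r_t=0$,

$$\mathbb E_{\hat\rho_t}e^{\zeta x_t}\le(1+\zeta b\sigma_t^2)\,e^{-\zeta b\sigma_t^2}\le1 .$$

As $\hat\rho_t\propto\exp(\zeta\sum_{s<t}x_s)\,\mu$, multiplying these bounds gives $\mathbb E_\mu\exp(\zeta\sum_{t\le T}x_t)\le1$. The Donsker-Varadhan inequality yields

$$\zeta\,\mathbb E_\rho\sum_tx_t\le\mathcal K(\rho,\mu)\le D(\rho)+S(\mu),$$

which proves (i) and (ii).

**Lower bound.** The forecaster can influence the correction terms through its own choices, so we build the losses in response to those choices. Since $\hat\rho_t$ is a function of the past losses, the result is still a deterministic sequence.

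Fix $v<\mathrm{Cap}(D)$ and $\delta\in(0,1/2]$, and take $\rho^i,\theta_i,\bar\rho$ from Lemma 2.1. Let $L\ge\log\max\{m,2\}$, with $L=\log|\mathcal G|$ in the finite case. Set

$$s=\frac\delta L<1,\qquad\varepsilon=\min\Big\{\frac{\eta B}3,\frac{\delta^3}{7L^2}\Big\}\le\frac12 .$$

Choose versions $f_i\ge0$ of $d\rho^i/d\bar\rho$ such that $\sum_i\theta_if_i=1$ everywhere. We update the positive weights $\theta_i$ at each round, without normalizing them. Write $w_t=\sum_i\theta_if_i$ for the resulting function after round $t$, so that $w_0=1$. As soon as $\max_i\theta_i\ge(1-\delta)e^{-\delta}$, we stop and set all later losses to zero.

*One round.* Suppose we have not stopped before round $t$. Take a vertex $\xi$ of the symmetric polytope

$$\Big\{\xi\in[-\varepsilon,\varepsilon]^m:\ \sum_i\xi_i\theta_i\,\mathbb E_{\hat\rho_t}[f_i/w_{t-1}]=0\Big\}.$$

At least $m-1$ of its coordinates equal $\pm\varepsilon$. Replacing $\xi$ by $-\xi$ if needed, assume that $\sum_i\theta_i^{1+s}\xi_i\ge0$. Update each $\theta_i$ to $\theta_i(1+\xi_i)$. Then $Y=w_t/w_{t-1}-1$ satisfies $|Y|\le\varepsilon$ and $\mathbb E_{\hat\rho_t}Y=0$.

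Now let $a'=a/\eta$ and $b'=b/\eta$, so that $a'+b'=1/2$. Define

$$X=Y-b'\big(Y^2-\mathbb E_{\hat\rho_t}Y^2\big),\qquad\ell_t=\frac{3\varepsilon/2-X}\eta .$$

We have $|X-Y|\le\varepsilon^2/2$, hence $|X|\le5\varepsilon/4$ and $|X^2-Y^2|\le9\varepsilon^3/8$. Thus $\ell_t$ takes values in $[0,B]$, and $\eta r_t=X$. Using $\log(1+y)\le y-y^2/2+y^3/3$,

$$\eta x_t=X-a'X^2-b'\,\mathbb E_{\hat\rho_t}X^2\ \ge\ Y-\frac{Y^2}2-\frac9{16}\varepsilon^3\ \ge\ \log\frac{w_t}{w_{t-1}}-\varepsilon^3.\tag{12}$$

*Number of rounds.* Let $V=\sum_i\theta_i^{1+s}$. Initially $V\ge m^{-s}\ge e^{-\delta}$. For $|y|\le1/2$, Taylor's formula gives

$$(1+y)^{1+s}\ge1+(1+s)y+sy^2/3 .$$

With our choice of sign, $V$ therefore never decreases. Before stopping, $\theta_i^{1+s}\le\theta_i<(1-\delta)V$ for every $i$. So the coordinates with $|\xi_i|=\varepsilon$ contribute at least $\delta V$ to $V$, and each round multiplies $V$ by at least $1+s\delta\varepsilon^2/3$.

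Before stopping we also have $V<m\le e^L$. Since $s\delta\varepsilon^2/3\le1/24$ and $\delta\le L$, the number $n$ of active rounds satisfies

$$n\le1+\frac{25}{24}\cdot\frac{3(L+\delta)}{s\delta\varepsilon^2}\le7\Big(\frac L{\delta\varepsilon}\Big)^2=T_0 .$$

In particular $n\varepsilon^3\le\delta$.

*Conclusion.* Let $T\ge T_0$. When we stop, some index $i$ has $\theta_i\ge(1-\delta)e^{-\delta}\ge e^{-3\delta}$, so $w_n\ge e^{-3\delta}f_i$. Summing (12) and applying (3) at $\rho^i$,

$$D(\rho^i)+\eta\Delta_T\ge\eta\,\mathbb E_{\rho^i}\sum_tx_t\ge\mathbb E_{\rho^i}\log w_n-\delta\ge\mathcal K(\rho^i,\bar\rho)-4\delta .$$

Hence $\eta\Delta_T\ge v-4\delta$. As $v$ and $\delta$ are arbitrary, the asymptotic claim follows. In the finite case $T_0$ does not depend on $v$, which gives the quantitative claim. The last sentence of the theorem follows from (i), (iii) and Lemma 2.1. ∎

### 3.3. Proof of Lemma 2.3

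**Part (a).** The objective in (6) is continuous and does not change when a constant is added to $u$, so we may assume $\mathbb E_\pi u=0$. Taking Dirac masses in (5) shows that the objective is at least $-\min u$ minus a constant. It is therefore coercive on this hyperplane, and the minimum is attained.

Let $\Lambda$ be a coupling of $\rho$ and $\pi$. For $\rho(g)>0$, let $\nu_g$ be the conditional law of $g'$ given $g$. Since $\rho(g)\nu_g\le\pi$, we have $\log\rho(g)\le-\mathcal K_\infty(\nu_g,\pi)$. By (5),

$$\log\rho(g)-\mathbb E_{\nu_g}(c_g+u^\star)-\beta\,\mathcal K(\nu_g,\pi)\le M(c_g+u^\star)=\log\mu^\star(g)+R-\mathbb E_\pi u^\star .$$

Average over $g\sim\rho$. The terms in $u^\star$ cancel because $\sum_g\rho(g)\nu_g=\pi$, and $\sum_g\rho(g)\mathcal K(\nu_g,\pi)=\mathcal K(\Lambda,\rho\otimes\pi)$. Choosing $\Lambda$ optimal in (1) proves (a).

**Part (b).** Part (a) gives $\mathrm{Cap}(D)\le R$. For the other inequality we show that $S(\mu)\ge R-\gamma(\beta)$ for every $\mu$. We may assume that $\mu$ has full support, since otherwise $S(\mu)=\infty$.

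*Step 1: a formula for $S(\mu)$.* Let $\kappa_g=(e^{-c_g}/\mu(g))^{1/(1+\beta)}$. Write a coupling as $\Lambda(g,g')=\pi(g')k_g(g')$, where $k_g\ge0$ and $\sum_gk_g=1$. Then

$$\mathcal K(\rho,\mu)-\mathbb E_\Lambda c_g(g')-\beta\,\mathcal K(\Lambda,\rho\otimes\pi)=(1+\beta)\sum_g\rho(g)\log\rho(g)+\mathbb E_\pi\sum_gk_g\big[(1+\beta)\log\kappa_g-\beta\log k_g\big].$$

Use $\sum\rho\log\rho=\max_{Q\in\mathcal P(\mathcal G)}\sum\rho\log Q$, and maximize over $(k_g(g'))_g$ separately for each $g'$. The Gibbs variational formula, or a plain maximum if $\beta=0$, gives

$$S(\mu)=(1+\beta)\max_{Q\in\mathcal P(\mathcal G)}\mathbb E_{g'\sim\pi}\log\big\|\big(Q(g)\kappa_g(g')\big)_g\big\|_p.\tag{13}$$

*Step 2: a fractional solution.* Define

$$\phi_g(\nu)=-\mathbb E_\nu c_g-\beta\,\mathcal K(\nu,\pi)-\mathcal K_\infty(\nu,\pi)-\log\mu(g).$$

The function $\phi=\max_g\phi_g$ is continuous on $\mathcal P(\mathcal H)$. Since $\sum_gy_g\le\max_gy_g/\mu(g)$ for $y\ge0$, every $u$ satisfies

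$$R\le\max_\nu\{\phi(\nu)+\mathbb E_\pi u-\mathbb E_\nu u\}.$$

The infimum of the right-hand side over $u$ is the concave envelope of $\phi$ at $\pi$. By Carathéodory's theorem there are finitely many triples $(w_j,g_j,\nu_j)$, with $w_j>0$ and $\sum_jw_j=1$, such that

$$\sum_jw_j\nu_j=\pi,\qquad R\le\sum_jw_j\phi_{g_j}(\nu_j).$$

Put $m_j=\max_{\mathcal H}(\nu_j/\pi)$ and $f_j=\nu_j/(m_j\pi)\in[0,1]$. On $\{f_j>0\}$ put $z_j=\kappa_{g_j}/(m_jf_j^{1/p})$. As $1/p=\beta/(1+\beta)$, the two relations become

$$\sum_jw_jm_jf_j=1\ \text{ on }\mathcal H,\qquad R\le(1+\beta)\sum_jw_j\,\mathbb E_{\nu_j}\log z_j.\tag{14}$$

*Step 3: rounding.* Fix a density $q$ for which $E_q:=\mathbb E\log\|(q(\tau_k))_k\|_p>-\infty$. This expectation is well defined and nonpositive, because $\|\cdot\|_p\le\|\cdot\|_1$ and $\mathbb E\sum_kq(\tau_k)=1$.

Let $(t_i,J_i)_i$ be a marked Poisson process on $\mathbb R_+$ in which points with mark $j$ arrive at rate $w_jm_j$. Define the random vector

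$$Q(g)=\sum_{i:\,g_{J_i}=g}\frac{q(t_i)}{m_{J_i}} .$$

Its total mass $|Q|$ has mean $\sum_jw_j=1$. It is almost surely positive, because $E_q>-\infty$ and the total rate is at least $1$.

Apply (13) to $Q/|Q|$ and use $\log|Q|\le|Q|-1$. Splitting a coordinate into nonnegative summands cannot increase a $p$-norm. Taking expectations, we get

$$\frac{S(\mu)}{1+\beta}\ge\mathbb E_{g'\sim\pi}\,\mathbb E\log\Big\|\Big(\frac{q(t_i)\,\kappa_{g_{J_i}}(g')}{m_{J_i}}\Big)_i\Big\|_p.\tag{15}$$

Fix $g'\in\mathcal H$, and keep each point $i$ independently with probability $f_{J_i}(g')$. For $p<\infty$, conditionally on the process, the mean of $\sum_{i\text{ kept}}(q(t_i)z_{J_i}(g'))^p$ is at most the $p$-th power of the norm in (15). By Jensen's inequality, the inner expectation in (15) is therefore at least

$$\mathbb E\log\big\|\big(q(t_i)z_{J_i}(g')\big)_{i\text{ kept}}\big\|_p.\tag{16}$$

For $p=\infty$ the same holds, since we only restrict a supremum.

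By (14), the kept times form a unit-rate Poisson process. Their marks are i.i.d., independent of the times, with law $w_jm_jf_j(g')=w_j\nu_j(g')/\pi(g')$. The map $y\mapsto\log\|(q(\tau_k)e^{y_k})_k\|_p$ is convex. Apply Jensen's inequality to the bounded variables $\log z_{J_i}(g')$, conditionally on the kept times, first with finitely many points and then in the monotone limit. This shows that (16) is at least

$$E_q+\sum_jw_j\frac{\nu_j(g')}{\pi(g')}\log z_j(g').$$

Averaging over $g'\sim\pi$ and using (14) gives $S(\mu)\ge(1+\beta)E_q+R$. The supremum over $q$ yields $S(\mu)\ge R-\gamma(\beta)$.

*Step 4: the constant.* For $q(t)=e^{-t}$, the first point alone gives $E_q\ge-\mathbb E\tau_1=-1$. So $\gamma(\beta)\le1+\beta$. For $\beta=0$, the variable $\sup_kq(\tau_k)$ has the same law as $q^*(\tau_1)$, where $q^*$ is the decreasing rearrangement of $q$. Gibbs' inequality gives $E_q=\int_0^\infty e^{-t}\log q^*(t)\,dt\le-1$. Hence $\gamma(0)=1$.

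**Part (c).** Let $n\ge2$ and $N=n^2$. Let $\mathcal H$ be the set of $n$-element subsets of $[N]=\{1,\dots,N\}$, let $\pi$ be uniform on $\mathcal H$, and let $\mathcal G=[N]\sqcup\mathcal H$. Set $c_g(h)=0$ if $g\in[N]$ and $g\in h$, and $c_g(h)=\Gamma$ otherwise.

For $g\in[N]$, take $\nu_g=\pi(\cdot\mid g\in h)$ in (5). This gives $M(c_g+u)\ge-\mathbb E_{\nu_g}u+(1+\beta)\log(n/N)$. The average of the $\nu_g$ is $\pi$, so by Jensen's inequality

$$R\ge R_0:=\log N+(1+\beta)\log(n/N).$$

Fix $\delta\in(0,1)$. Let $\mu$ have full support and give mass $(1-\delta)/N$ to each point of $[N]$. As $\Gamma\to\infty$, the continuous functions of $Q$ in (13) decrease on a compact set, so their maxima converge to the maximum of their limit. Therefore

$$\lim_{\Gamma\to\infty}S(\mu)=R_0-\log(1-\delta)+(1+\beta)V_n,\qquad V_n=\max_{Q\in\mathcal P([N])}\mathbb E_{h\sim\pi}\log\Big\|\Big(\frac{NQ(g)}n\Big)_{g\in h}\Big\|_p.\tag{17}$$

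Let $Q$ attain $V_n$, and put $t_0=n/(1-\delta)$. Cut $[0,t_0]$ into $N$ equal cells. Define $q=(1-\delta)^2NQ(g)/n$ on cell $g$, and $q(t)=\delta e^{-(t-t_0)}$ for $t>t_0$. This is a probability density.

Let $\mathcal E_n$ be the event that at least $n$ cells contain a point $\tau_k$. The number of occupied cells is binomial, with mean asymptotic to $n/(1-\delta)$, so $\mathbb P(\mathcal E_n)\to1$. On $\mathcal E_n$, choosing $n$ occupied cells uniformly at random gives a uniform element of $\mathcal H$. On the complement we use only the first point after $t_0$, which is independent of $\mathcal E_n$. Hence

$$-\frac{\gamma(\beta)}{1+\beta}\ge E_q\ge\mathbb P(\mathcal E_n)\big(V_n+2\log(1-\delta)\big)+\mathbb P(\mathcal E_n^c)(\log\delta-1).$$

So $\limsup_nV_n\le-\gamma(\beta)/(1+\beta)-2\log(1-\delta)$. We have $R-\mathrm{Cap}(D)\ge R_0-S(\mu)$. Letting $\Gamma\to\infty$, then $n\to\infty$, then $\delta\to0$ in (17) shows that the supremum of the gap is at least $\gamma(\beta)$. Part (b) gives the reverse inequality.

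**Part (d).** The lower bound follows by taking $\nu=\pi(\cdot\mid h\le s)$ in (5).

For the upper bound, add a constant to $h$ so that $M_w(h)=0$. Let $F(g')=\pi(h\le h(g'))$. Then $(1+\beta)\log F\le h$, and $\pi(F\le y)\le y$ for all $y\ge0$. Given $\nu$, put $m=\max_{\mathcal H}(\nu/\pi)$, $f=\nu/(m\pi)$ and $U=(1+\beta)mF$. The objective in (5) is at most

$$(1+\beta)\log(1+\beta)-\beta+m\,\mathbb E_\pi\big[f\,(\beta-(1+\beta)\log U)-\beta f\log f\big].$$

The maximum of the bracket over $f\in[0,1]$ is $\chi(U)$, where $\chi(y)=\beta-(1+\beta)\log y$ for $y\le1$ and $\chi(y)=\beta y^{-p}$ for $y>1$. The function $\chi$ is nonnegative and nonincreasing, with integral $(1+\beta)^2$ over $\mathbb R_+$. Since $F$ stochastically dominates a uniform variable on $[0,1]$,

$$m\,\mathbb E_\pi\chi(U)\le m\int_0^\infty\chi\big((1+\beta)my\big)\,dy=1+\beta .$$

This proves (d). ∎

### 3.4. Proof of Theorem 2.4 and of the corollaries

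Lemma 2.3(a) says that $S(\mu^\star)\le R$, so Theorem 2.2(i) gives (9). The last sentence of Theorem 2.2 gives $\Delta^\star=\mathrm{Cap}(D)/\eta$, and its lower bound uses only losses in $[0,B]$. The estimate of the gap and its sharpness are Lemma 2.3(b) and (c). Part (iii) follows from Theorem 2.2(ii) and (iii). ∎

For Corollary 2.5, the objective in (6) is convex and invariant under the group. Averaging a minimizer over the group shows that a constant $u$ is optimal. So $R=\log|\mathcal G|+M(c_g)$ for any $g$, and Lemma 2.3(b) and (d) give the result. ∎

For Corollary 2.6, apply Theorem 2.2 with $D(\delta_g)=\mathbb E_\pi c_g$ and $D=+\infty$ elsewhere. Then

$$S(\mu)=\log\max_g\frac{e^{-\mathbb E_\pi c_g}}{\mu(g)}\ge\log\sum_ge^{-\mathbb E_\pi c_g},$$

with equality for $\mu(g)\propto e^{-\mathbb E_\pi c_g}$. ∎

## References

[1] D. A. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37(3):355–363, 1999.

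[2] O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Lecture Notes in Mathematics 1851, Springer, 2004.

[3] J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *The Annals of Statistics*, 37(4):1591–1646, 2009.

[4] A. Chee and S. Loustau. Learning with BOT - Bregman and Optimal Transport divergences. Preprint hal-03262687, 2021.

[5] P. Alquier. Non-exponentially weighted aggregation: regret bounds for unbounded loss functions. In *ICML*, 2021.

[6] J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona and D. M. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. In *NeurIPS*, 2021.

[7] R. Amit, B. Epstein, S. Moran and R. Meir. Integral probability metrics PAC-Bayes bounds. In *NeurIPS*, 2022.

[8] P. Viallard, M. Haddouche, U. Şimşekli and B. Guedj. Learning via Wasserstein-based high probability generalisation bounds. In *NeurIPS*, 2023.

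[9] P. Viallard, M. Haddouche, U. Şimşekli and B. Guedj. Tighter generalisation bounds via interpolation. arXiv:2402.05101, 2024.

[10] A. Beck, P. Ochs and J. Fadili. Optimal transport PAC-Bayes bounds. arXiv:2610.16560, 2026.

[11] V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56(2):153–173, 1998.

[12] Z. Mhammedi and R. C. Williamson. Constant regret, generalized mixability, and mirror descent. In *NeurIPS*, 2018.

[13] D. J. Foster, A. Rakhlin and K. Sridharan. Adaptive online learning. In *NeurIPS*, 2015.

[14] A. Balsubramani. The concentration game: Bayesian updating, regret, and information. arXiv:2608.18061, 2026.

[15] O. Wintenberger. Optimal learning with Bernstein online aggregation. *Machine Learning*, 106:119–141, 2017.

[16] W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

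[17] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779, 2009.

[18] B. Bercu and T. Touati. New insights on concentration inequalities for self-normalized martingales. *Electronic Communications in Probability*, 24, 2019.

[19] J. H. B. Kemperman. On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae*, 77(2):101–115, 1974.

[20] D. Haussler. A general minimax result for relative entropy. *IEEE Transactions on Information Theory*, 43(4):1276–1280, 1997.

[21] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11):6967–6978, 2018.

[22] G. Flamich, S. Hill, F. Alajaji and T. Linder. Functional information, optimal channel simulation and lossy source coding. arXiv:2611.20279, 2026.

[23] C. T. Li. The optimal constant for one-shot channel simulation and strong functional representation lemma. arXiv:2611.13397, 2026.

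[24] J. Cardinal, S. Fiorini and G. Joret. Tight results on minimum entropy set cover. *Algorithmica*, 51(1):49–60, 2008.
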